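# A SHORT PROOF OF VARDI'S THEOREM ON SELECTION BIAS MODELS

Claude

*Autonomous unpublished manuscript*

Suppose that $s$ independent samples are drawn from weighted versions of an unknown distribution, with known weight functions. When does the likelihood have exactly one maximizer among the distributions carried by the observed points? Vardi (1985) showed that this happens if, and only if, the samples satisfy a connectivity condition. We give a short proof, which consists of multiplying out the *reciprocal* of the likelihood. Under the condition, every ratio of two masses appears among the resulting terms, and this one fact yields both existence and uniqueness. No logarithms, derivatives or convexity theorems are needed. With one differentiation we also recover Vardi's reduction of the problem, under the same condition, to $s-1$ equations.

*Key words and phrases.* Biased sampling, nonparametric maximum likelihood, existence and uniqueness, strong connectivity.

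## 1. Introduction.

Consider independent samples $y_1,\dots,y_s$, where $y_i$ consists of $n_i\ge1$ independent draws from

$$dF_i(t)=\frac{w_i(t)\,dF(t)}{W_i(F)},\qquad W_i(F)=\int w_i\,dF\in(0,\infty). \tag{1.1}$$

The weight functions $w_i\ge0$ are given, and we seek the nonparametric maximum likelihood estimate (NPMLE) of $F$. Think of each sample as the record of one observer, who can detect a value $t$ only if $w_i(t)>0$. Theorem 1 of Vardi (1985) says that there is a unique NPMLE on the observed points exactly when every nonempty group of observers, other than the whole team, could have detected some value recorded by an outsider.

Vardi proves existence by studying the zeros of a limit of nearly optimal distributions. For uniqueness he passes through two equivalent problems to a convex program, and then uses analytic continuation and an induction over the samples. Gill, Vardi and Wellner (1988) treat the model by convexity arguments, and further criteria are given by Davidov and Iliopoulos (2009) and Xiao and Hudgens (2019). The shortest earlier route known to me comes from the parallel theory of paired comparisons, begun by Zermelo (1929) and Ford (1957), in the form given by Hunter (2004). It too uses connectivity twice, once to control the boundary and once to obtain strict concavity.

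The proof below uses it once. The reciprocal likelihood is a product of factors of the form "1 plus ratios of masses," and along a path these ratios telescope. Its expansion therefore contains every ratio of two masses. The principle that such an expansion forces a unique minimum is due to Gurvits and Samorodnitsky (2002), who used it for mixed discriminants; see also Gurvits (2009, Section 3.3). We prove that principle in two displayed lines. The contribution of this note is the telescoping step, which reduces Vardi's theorem to it.

Section 2 contains the theorem and its complete proof. Section 3 derives the equations for the NPMLE. Section 4 compares the proof with earlier ones and comments on its scope.

## 2. The likelihood function and its reciprocal.

We follow Vardi's notation. The distinct observed values are $t_1,\dots,t_h$. Sample $i$ has $\eta_{ij}$ observations at $t_j$, and $r_j=\sum_i\eta_{ij}\ge1$. Put $w_{ij}=w_i(t_j)$. As is implicit in the original paper,

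$$w_{ij}>0\quad\text{whenever}\quad\eta_{ij}>0. \tag{2.1}$$

This holds with probability one under (1.1), and without it the likelihood vanishes identically.

Deleting the mass that $F$ places outside the observed points and renormalizing cannot lower the likelihood. Writing $p_j$ for the mass at $t_j$ and $W_i(p)=\sum_jw_{ij}p_j$, we arrive at Vardi's problem:

$$\text{maximize}\quad L(p)=\prod_{i,j:\ \eta_{ij}>0}\left(\frac{w_{ij}p_j}{W_i(p)}\right)^{\eta_{ij}}\quad\text{subject to}\quad p_j>0,\ \ \sum_jp_j=1. \tag{2.2}$$

We shall minimize $R=1/L$ instead. This is a product with one factor for each observation, the factor of an observation at $t_j$ from sample $i$ being

$$\frac{W_i(p)}{w_{ij}p_j}\;=\;1+\sum_{k\ne j:\ w_{ik}>0}\frac{w_{ik}}{w_{ij}}\cdot\frac{p_k}{p_j}. \tag{2.3}$$

Since only ratios occur, we may let $p$ range over all positive vectors. Then (2.2) has a unique solution exactly when $R$ has a minimizer that is unique up to a scalar multiple.

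EXAMPLE (*data from Vardi, 1985, Section 2*). Let $w_1$ be the indicator of $[4,9]$, $w_2\equiv1$, $y_1=(6,8)$ and $y_2=(1,5)$. With $t=(1,5,6,8)$,

$$R=\Big(1+\frac{p_2+p_3+p_4}{p_1}\Big)\Big(1+\frac{p_1+p_3+p_4}{p_2}\Big)\Big(1+\frac{p_2+p_4}{p_3}\Big)\Big(1+\frac{p_2+p_3}{p_4}\Big).$$

No factor contains $p_1/p_3$, but the expansion does, as $1\cdot(p_1/p_2)\cdot(p_2/p_3)\cdot1$. If the observation 5 is changed to 3, then $p_2$ drops out of the last two factors. Halving $p_3$ and $p_4$ now always lowers $R$, so there is no NPMLE. The general proof follows these two cases.

For $B\subseteq\{1,\dots,s\}$, let

$$D_B=\{t_j:\ w_{ij}>0\text{ for some }i\in B\}.$$

By (2.1), $D_B$ contains all the observations of the samples in $B$.

THEOREM 1 (Vardi, 1985). *Problem* (2.2) *has exactly one solution if, and only if,*

(C) *for every nonempty proper subset $B$ of $\{1,\dots,s\}$, some sample outside $B$ has an observation in $D_B$.*

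PROOF. *Necessity.* Suppose that $B$ violates (C). Then $D_B$ contains the observations of the samples in $B$ and no others, so it contains some but not all of the $t_j$. Given $p$, halve the masses in $D_B$. A factor (2.3) with $i\in B$ involves only these masses, and is unchanged. In a factor with $i\notin B$, the denominator is unchanged and no numerator increases. Thus any minimizer of $R$ yields a second one that is not proportional to it.

*Sufficiency.* Assume (C), and let $h\ge2$, the case $h=1$ being trivial. Multiply out the factors (2.3) to get a finite sum

$$R(p)=\sum_m m(p), \tag{2.4}$$

in which each term $m(p)$ is a positive constant times a product of integer powers of $p_1,\dots,p_h$.

PROPOSITION. *Under* (C), *for all $j\ne k$ one of the terms in* (2.4) *is $c_{jk}\,p_k/p_j$, with $c_{jk}>0$.*

PROOF OF THE PROPOSITION. Write $t_a\to t_b$ if some sample $i$ has an observation at $t_a$ and has $w_{ib}>0$. Let $S$ consist of $t_j$ and all points reachable from it along arrows, and let $B$ be the nonempty set of samples having an observation in $S$. By the definition of the arrows, $D_B\subseteq S$. Hence no sample outside $B$ has an observation in $D_B$, and (C) forces $B=\{1,\dots,s\}$. So $D_B$, and with it $S$, contains every observed point.

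Take a path $t_j=t_{j_0}\to t_{j_1}\to\cdots\to t_{j_l}=t_k$ with no repeated point. Each of its arrows $t_a\to t_b$ comes from an observation at $t_a$ whose factor (2.3) contains a positive multiple of $p_b/p_a$. These observations lie at different points, so we are using different factors. Choose the indicated term from each of them, and the term 1 from every other factor. The product is a positive multiple of

$$\frac{p_{j_1}}{p_{j_0}}\cdot\frac{p_{j_2}}{p_{j_1}}\cdots\frac{p_{j_l}}{p_{j_{l-1}}}=\frac{p_k}{p_j},$$

as required.

We return to the theorem. Let $c=\min_{j\neq k} c_{jk}$. On the simplex in (2.2), the proposition gives

$$R(p)\ \ge\ c\,\frac{\max_kp_k}{\min_jp_j}\ \ge\ \frac{c}{h\min_jp_j}. \tag{2.5}$$

So the continuous function $R$ tends to infinity at the boundary of the simplex, and therefore attains its minimum.

Now let $p$ and $q$ be minimizers, and put $g_j=\sqrt{p_jq_j}$. Every term satisfies $m(g)=\sqrt{m(p)m(q)}$, whence

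$$\sum_m\Big(\sqrt{m(p)}-\sqrt{m(q)}\Big)^2=R(p)+R(q)-2R(g)\le0. \tag{2.6}$$

Thus $m(p)=m(q)$ for every term. By the proposition, $p_k/p_j=q_k/q_j$ for all $j\ne k$, so $p$ and $q$ are proportional. □

The two other forms of the criterion in Vardi (1985), the second of which he credits to F. K. Hwang, are restatements of (C).

THEOREM 1′. *Each of the following is equivalent to* (2.2) *having exactly one solution.*

(a) *For every nonempty proper subset $B$ of $\{1,\dots,s\}$, we have $\sum_{t_j\in D_B}r_j>\sum_{i\in B}n_i$.*

(b) *The directed graph on $\{1,\dots,s\}$, with an edge from $i$ to $i'$ when $\sum_jw_{ij}\eta_{i'j}>0$, is strongly connected.*

PROOF. The left side in (a) minus the right side counts the observations in $D_B$ from samples outside $B$, so (a) is (C). For the graph in (b), condition (C) says that an edge leaves every nonempty proper set of vertices. Strong connectivity clearly implies this. Conversely, no edge leaves the set of vertices reachable from a given vertex, so under (C) that set is the whole graph. □

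## 3. The NPMLE.

The expansion also shortens the derivation of Vardi's equations. For positive $A=(A_1,\dots,A_{s-1})$, set $A_s=1$ and define

$$q_j(A)=\frac{r_j}{\sum_{i=1}^sn_iw_{ij}/A_i},\qquad H_i(A)=\frac{W_i(q(A))}{A_i}. \tag{3.1}$$

The denominators are positive by (2.1).

THEOREM 2 (Vardi, 1985). *Assume* (C). *Then the system*

$$H_i(A)=1,\qquad i=1,\dots,s-1, \tag{3.2}$$

*has exactly one positive solution $\hat V$. The vector $\hat q=q(\hat V)$ is the only positive maximizer of $L$ with $W_s(\hat q)=1$. The solution of* (2.2) *is $\hat p=\lambda\hat q$, where $\lambda=1/\sum_j\hat q_j$. It satisfies $W_s(\hat p)=\lambda$ and $W_i(\hat p)=\lambda\hat V_i$ for $i<s$.*

PROOF. In the variables $x_j=\log q_j$, each term of $R(q)$ is a positive multiple of the exponential of a linear function. Hence $R$ is convex in $x$, and its minimizers are exactly its stationary points. Since $R(q)$ is a constant times $\prod_iW_i(q)^{n_i}\prod_jq_j^{-r_j}$, these are the positive solutions of

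$$q_j\sum_{i=1}^s\frac{n_iw_{ij}}{W_i(q)}=r_j,\qquad j=1,\dots,h. \tag{3.3}$$

By Theorem 1 they are the positive multiples of $\hat p$. Just one of them, $\hat q=\hat p/W_s(\hat p)$, has $W_s(\hat q)=1$. Put $\hat V_i=W_i(\hat q)$. Then (3.3) says that $\hat q=q(\hat V)$, so $\hat V$ solves (3.2).

Conversely, let $A$ be a positive solution of (3.2) and put $q=q(A)$, so that $W_i(q)=A_i$ for $i<s$. Clearing the denominator in the definition of $q_j(A)$ and summing over $j$ gives

$$\sum_{i=1}^sn_i\frac{W_i(q)}{A_i}=\sum_jr_j=\sum_{i=1}^sn_i.$$

The terms with $i<s$ cancel, leaving $W_s(q)=A_s=1$. Thus $q$ satisfies (3.3) and must equal $\hat q$, which gives $A=\hat V$. The remaining formulas follow from $\hat p=W_s(\hat p)\hat q$ and $\sum_j\hat p_j=1$. □

## 4. Some additional remarks.

(i) *Other proofs.* The argument of Hunter (2004) is written for comparison and ranking models, but it carries over to general weights. Its sufficiency part has four steps:

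1. Use strong connectivity at boundary points to show that the upper level sets of $\log L$ are compact.
2. Pass to normalized logarithmic coordinates.
3. Prove concavity by Hölder's inequality and identify the case of equality.
4. Use a second connectivity argument to spread that equality to all coordinates.

In Section 2, one connectivity argument, the bound (2.5) and the identity (2.6) replace all four. The saving comes from not taking logarithms. Each summand of $\log L$ relates only points detectable by the same sample, so conclusions drawn from the summands must be chained together afterwards. Multiplying out $1/L$ does the chaining once, for existence and uniqueness together.

There are also more general frameworks. Qu, Galichon, Gao and Ugander (2023) relate likelihoods of this type to matrix scaling. Sablica, Hornik and Rusch (2026) treat a wide class of categorical models, deriving existence from a cone condition and uniqueness from strict log-concavity. No result from either theory is used here.

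(ii) *Borrowed steps.* Besides the principle of Gurvits and Samorodnitsky credited in Section 1, three ingredients are not new. The rescaling in the necessity proof is Vardi's, simplified by dropping the normalization. The summation in the proof of Theorem 2 is also his, as is the observation that the problem is a geometric program. The arrows between observed points form the analogue of the comparison graph of Zermelo and Ford.

(iii) *General sample spaces.* The proofs involve only the arrays $(w_{ij})$ and $(\eta_{ij})$. They allow zero weights, ties within and between samples, and observations in an arbitrary space. They therefore also cover the extension of Theorems 1, 1′ and 2 in Section 7 of Vardi (1985).
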